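\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{How much convexity does the speedup of accelerated gradient methods need? Sharp rates under the Polyak-{\L}ojasiewicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $L$-smooth functions that satisfy the Polyak-{\L}ojasiewicz inequality with constant $\mu$, momentum improves the complexity of Gradient Descent from $L/\mu$ to $\sqrt{L/\mu}$ if the function is convex. Without convexity, no deterministic first order method improves it. We determine what happens in between, when the curvature is bounded below by $-\nu$. For the inertial system with Hessian-driven damping, and for its explicit discretization, we find the worst-case linear rate as a function of the friction $\alpha$, up to universal constants. The best friction has order $\sqrt{\mu+\nu}$, rather than $\sqrt\mu$. With this choice, Nesterov's method and its sped-up variants reach relative accuracy $\varepsilon$ in
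$\mathcal O\big(\mu^{-1}\sqrt{L(\mu+\nu)}\,\log(1/\varepsilon)\big)$
iterations, with constant coefficients and no restarts or inner loops. We prove a matching lower bound for all deterministic first order methods. Hence full acceleration is possible exactly when $\nu=\mathcal O(\mu)$, and an unbounded gain over Gradient Descent persists whenever $\mu+\nu=o(L)$.
\end{abstract}

\section{Introduction}
Throughout, $H$ is a real Hilbert space, and $f:H\to\R$ has an $L$-Lipschitz gradient and a finite infimum $f^*$. We wish to minimize $f$ under two geometric hypotheses. The first is the Polyak-{\L}ojasiewicz inequality
\begin{equation}\label{PL}\tag{P\L}
\|\nabla f(x)\|^2\ge 2\mu\big(f(x)-f^*\big),\qquad x\in H,
\end{equation}
with $0<\mu\le L$. The second is weak convexity:
\begin{equation}\label{WC}\tag{WC}
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}-\frac\nu2\|y-x\|^2,\qquad x,y\in H,
\end{equation}
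with $0\le\nu\le L$. The value $\nu=0$ means convexity, while $\nu=L$ imposes nothing. Minimizers need not be unique. We write $q=\mu/L$.

\medskip
{\bf Momentum under the P{\L} inequality.} For $\nu=0$, constant momentum gives $f(y_k)-f^*=\mathcal O(e^{-c\sqrt q\,k})$, even with multiple minimizers \cite{ADLR}. For $\nu=L$, Gradient Descent converges linearly \cite{Polyak}, with exact worst-case factor $(1-q)^2$ at step size $1/L$ \cite{GDPL}, and Yue, Fang and Lin \cite{YFL} showed that the order $q$ of the exponent cannot be improved. The accelerated rates known to us for momentum methods on nonconvex P{\L} functions are either local \cite{KW,FY}, or require an inequality that ties $\nabla f(x)$ to the direction of a minimizer \cite{HADR,GW,Hermant}.

\medskip
{\bf Continuous time models.} Wang and Peypouquet \cite{WP} explain the speedup of several accelerated methods through the coefficient $\gamma$ of the inertial system
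\begin{equation}\label{HBF}\tag{HBF-H}
\ddot x+\alpha\dot x+\beta\nabla^2f(x)\dot x+\gamma\nabla f(x)=0,
\end{equation}
which goes back to \cite{AABR}. Under strong convexity, or convexity with quadratic growth and a unique minimizer, their exponents grow like $\sqrt\gamma$. Under \eqref{PL} alone, they obtain the exponent $2\min\{\alpha,\mu\beta\}$ whenever
$$\theta:=\gamma-\alpha\beta>0.$$
This bound does not benefit from $\gamma$ at all. For $\beta=0$, an exponent of order $\mu/\sqrt L$ was proved in \cite{AGV}.

\medskip
{\bf From the dynamics to algorithms.} The explicit discretization of \eqref{HBF} with step size $h$ and $\beta=h$ is
\begin{equation}\label{AGM}\tag{AGM}
\left\{\begin{array}{rcl}
y_{k+1}&=&x_k-h^2\nabla f(x_k),\\[2pt]
x_{k+1}&=&y_{k+1}+\frac1{1+\alpha h}(y_{k+1}-y_k)+\big(\frac{\gamma}{1+\alpha h}-1\big)(y_{k+1}-x_k).
\end{array}\right.
\end{equation}
Here $\theta=1$ gives Nesterov's method \cite{Nesterov}, and $\theta=2$ gives the faster scheme of \cite{PPR}. The P{\L} result of \cite{WP} for \eqref{AGM} has an exponent close to $2q$ and, unlike its continuous counterpart, assumes convexity. This leads to our question: {\it how much convexity do \eqref{HBF} and \eqref{AGM} need in order to profit from inertia and from $\gamma$?}

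\medskip
{\bf Weakly convex functions.} Under \eqref{WC}, methods with two loops, which apply an accelerated solver to a sequence of proximal subproblems, find $\varepsilon$-stationary points at a cost of order $\sqrt{L\nu}\,\varepsilon^{-2}$, up to logarithms \cite{CDHS18,KMM}. Moreover, proximal point iterations converge linearly under \eqref{PL} \cite{LDZ}. The complexity $\sqrt{L\nu}/\mu$ is thus to be expected from two loops, and we claim no novelty for that. The issues are whether the unmodified recursion \eqref{AGM} attains it, and whether any method can do better.

\medskip
{\bf Our contribution.} The answer is governed by the quantity
\begin{equation}\label{E:R}
\cR:=\min\left\{\frac{\alpha\mu}{\mu+\nu},\ \frac{\gamma\mu}{\alpha}\right\},
\qquad\text{for which}\qquad \max_{\alpha>0}\cR=\mu\sqrt{\frac{\gamma}{\mu+\nu}}.
\end{equation}
\begin{enumerate}
\item Along \eqref{HBF}, the values converge with exponent at least $\cR/8$, independently of $L$ (Theorem \ref{T:ode}). If $\beta(\mu+\nu)\le\alpha$, an example in $\R^4$ shows that this is the worst-case exponent, up to a universal factor (Theorem \ref{T:odesharp}).
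\item For every $\theta\in[1,2]$, and under explicit bounds on the step size, \eqref{AGM} converges with an exponent of order $h\cR$ per iteration, which is again sharp (Theorems \ref{T:agm} and \ref{T:agmsharp}). The tuned guarantee is proportional to $\sqrt\theta$, so the factor $\sqrt2$ speedup of the convex bounds survives.
\item No deterministic first order method improves on the tuned \eqref{AGM} by more than a universal factor in the exponent (Theorem \ref{T:lower}).
\end{enumerate}
This gives the last row of the following table.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Curvature}&{\bf Order of the optimal exponent}&{\bf Algorithm}&{\bf Lower bound}\\ \hline
$\nu=0$&$\sqrt{\mu/L}$&\cite{ADLR}&\cite{Nesterov}\\ \hline
$\nu=L$&$\mu/L$&\cite{Polyak}&\cite{YFL}\\ \hline
$0\le\nu\le L$&$\mu/\sqrt{L(\mu+\nu)}$&Corollary \ref{C:tuned}&Theorem \ref{T:lower}\\ \hline
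\end{tabular}
\end{center}
We have not optimized the numerical constants. For $\nu=0$ they are worse than those of \cite{ADLR}, and the one in Theorem \ref{T:lower} is large.

Our energies replace the minimizer in the energy of \cite{WP} by a point that is optimized at every instant, which produces a Moreau envelope. Envelopes were used as Lyapunov functions for weakly convex problems in \cite{DD}. They were evaluated at an extrapolated point in \cite{MJ}, to obtain non-accelerated rates for a stochastic heavy ball method. In the convex case, a moving reference point (the projection onto the solution set) is used in \cite{ADLR}.

\medskip
{\bf Organization of the paper.} Section \ref{S:dyn} treats the dynamics, first the rate and then its sharpness. Section \ref{S:alg} does the same for the algorithms, and ends with the lower bound for general methods. Three technical lemmas are proved in the appendices. In the energies, lemmas and proofs, we normalize $f^*=0$.

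\section{Inertial dynamics}\label{S:dyn}
Let $\alpha>0$, $\beta\ge0$ and $\theta=\gamma-\alpha\beta>0$. With $v=\dot x+\beta\nabla f(x)$, system \eqref{HBF} becomes
\begin{equation}\label{E:first}
\dot x=v-\beta\nabla f(x),\qquad \dot v=-\alpha v-\theta\nabla f(x).
\end{equation}
We take \eqref{E:first} as its definition, so that second derivatives of $f$ are not needed.

For $\lambda>0$ with $\lambda\nu<1$, the Moreau envelope of $f$ is
$$f_\lambda(z)=\min_{p\in H}\Big\{f(p)+\frac1{2\lambda}\|z-p\|^2\Big\}.$$
It is standard that the minimum is attained at a unique point $p$, called the proximal point of $z$, and that $f_\lambda$ is continuously differentiable, with $\nabla f_\lambda(z)=(z-p)/\lambda=\nabla f(p)$.

The following lemma replaces the inequality $\ip{\nabla f(x)}{x-x^*}\ge f(x)-f^*$ of the convex theory. In its applications, $a$ is the value at the current point, $b$ is the value at a proximal point, and $u$ is the difference between these two points.

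\begin{lemma}\label{L:anchor}
Let $\mu,\nu\ge0$ and $\Lambda>0$ satisfy $\Lambda\ge\mu+2\nu$, and set $\sigma=\frac{\mu}{\mu+\Lambda}$. Let $a,b\in\R$ and $g,u,w\in H$, and write $G=\Lambda(u+w)$. Suppose that
$$b\ge a-\ip gu-\frac\nu2\|u\|^2,\qquad a\ge b+\ip Gu-\frac\nu2\|u\|^2,\qquad 2\mu b\le\|G\|^2.$$
Then $M:=\max\big\{\sigma a,\frac{\|G\|^2}{2\Lambda}\big\}$ satisfies
$$\ip gu\ge M-\frac\Lambda2\|w\|^2\qquad\text{and}\qquad M\ge\sigma\Big(b+\frac{\|G\|^2}{2\Lambda}\Big).$$
\end{lemma}

\begin{proof}
Expanding $\|G-\Lambda u\|^2=\Lambda^2\|w\|^2$ gives $\ip Gu=\frac{\|G\|^2}{2\Lambda}+\frac\Lambda2\|u\|^2-\frac\Lambda2\|w\|^2$. Let $s\in\{0,\sigma\}$. In the first hypothesis, split $a-b=s(a-b)+(1-s)(a-b)$, and bound the second part using the second hypothesis. We get
$$\ip gu\ge s(a-b)+(1-s)\frac{\|G\|^2}{2\Lambda}+\frac{(1-s)(\Lambda-\nu)-\nu}{2}\|u\|^2-\frac\Lambda2\|w\|^2.$$
The coefficient of $\|u\|^2$ is nonnegative, because
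$$(1-\sigma)(\Lambda-\nu)-\nu=\frac{\Lambda(\Lambda-2\nu)-\mu\nu}{\mu+\Lambda}\ge\frac{\mu(\Lambda-\nu)}{\mu+\Lambda}\ge0.$$
The third hypothesis reads $\sigma b\le(1-\sigma)\frac{\|G\|^2}{2\Lambda}$. The two values of $s$ now give the first claim. Adding $\sigma\frac{\|G\|^2}{2\Lambda}$ to both sides of the last inequality gives the second.
\end{proof}

\subsection{Weak convexity: the convergence rate}
Set $\Lambda=\max\{\mu+2\nu,\ \alpha^2/\gamma\}$, and let $\xi$ be the positive root of $\xi^2=\Lambda(\theta+\beta\xi)$. Since $\alpha^2\le\Lambda\gamma=\Lambda(\theta+\beta\alpha)$, we have $\xi\ge\alpha$. We work with the energy
\begin{equation}\label{E:W}
W=F+f(x)+\frac{2\xi}{\alpha}\big(f(x)+K\big),\qquad\text{where}\quad K=\frac{\|v\|^2}{2\theta}
\end{equation}
and
$$F=f_{1/\Lambda}\Big(x+\frac v\xi\Big)=\min_{p\in H}\Big\{f(p)+\frac{\Lambda}{2\xi^2}\big\|\dot x+\beta\nabla f(x)+\xi(x-p)\big\|^2\Big\}.$$

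\begin{theorem}\label{T:ode}
Let $f$ satisfy \eqref{PL} and \eqref{WC}. Every solution of \eqref{HBF} satisfies, for $t\ge0$,
$$f(x(t))-f^*\le\frac43\left[f(x(0))-f^*+\frac{\|v(0)\|^2}{2\theta}\right]e^{-\rho t},\qquad\text{where}\quad\rho=\frac{\alpha\mu}{4(\mu+\Lambda)}\ge\frac{\cR}8.$$
\end{theorem}

\begin{proof}
Write $g=\nabla f(x)$, $w=v/\xi$ and $z=x+w$. Let $p$ be the proximal point of $z$, and put $u=x-p$. Then $G:=\nabla f(p)=\Lambda(u+w)$ and $F=f(p)+\frac{\|G\|^2}{2\Lambda}$. By \eqref{WC} and \eqref{PL}, Lemma \ref{L:anchor} applies with $a=f(x)$ and $b=f(p)$.

From \eqref{E:first} and the definition of $\xi$, we get $\dot z=(\xi-\alpha)w-\frac\xi\Lambda g$. Therefore,
\begin{align*}
\dot F&=(\xi-\alpha)\ip Gw-\xi\ip gu-\ip gv,\\
\tfrac{d}{dt}f(x)&=\ip gv-\beta\|g\|^2,\\
\dot K&=-2\alpha K-\ip gv,
\end{align*}
and so
$$\dot W\le(\xi-\alpha)\ip Gw-\xi\ip gu-4\xi K.$$
Since $\xi^2\ge\Lambda\theta$, we have $\frac\Lambda2\|w\|^2\le K$. Hence $\ip gu\ge M-K$, and
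$\ip Gw\le\frac{\|G\|^2}{4\Lambda}+\Lambda\|w\|^2\le\frac M2+2K$. It follows that
$$\dot W\le-\frac{\alpha+\xi}{2}M-\xi K.$$
On the other hand, $\sigma F\le M$ and $\sigma f(x)\le M$, so that
$$\rho W=\frac{\alpha\sigma}4W\le\frac{\alpha+\xi}2M+\frac{\sigma\xi}2K\le-\dot W.$$
Thus $W(t)\le W(0)e^{-\rho t}$. Write $A=2\xi/\alpha\ge2$. As $0\le F\le f(x)+K$, we have
$$(1+A)f(x)\le W\le(2+A)\big(f(x)+K\big),$$
which gives the estimate. Finally, $\mu+\Lambda\le2\max\{\mu+\nu,\alpha^2/\gamma\}$ shows that $\rho\ge\cR/8$.
\end{proof}

\begin{remark}
For $\alpha=\sqrt{\gamma(\mu+\nu)}$, the exponent is at least $\frac\mu8\sqrt{\gamma/(\mu+\nu)}$. In comparison with \cite{AGV}, only the negative part of the curvature matters. Observe also that \eqref{PL} is used at the proximal point $p$, and not along the trajectory.
\end{remark}

\subsection{Weak convexity: sharpness in the friction}
The term $\gamma\mu/\alpha$ in \eqref{E:R} is already seen on quadratic functions. For the other one, we build a landscape in which the trajectory winds along a helix, almost orthogonally to the gradient. We regard $\C$ as the Euclidean plane. The construction is given in Appendix \ref{A:helix}.

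\begin{lemma}\label{L:helix}
There is a universal constant $C_0\ge1$ with the following property. Let $m,\delta,\omega,P_0>0$, $P\in\C$ and $s=-\delta+i\omega$ satisfy
\begin{equation}\label{E:helixhyp}
2P_0\le m\le|P|\le\frac{m\omega}{2\delta},\qquad \frac{\delta|P|^2}{2m}\ge|\re(P\bar s)|+\frac{P_0\omega^2}{\delta}.
\end{equation}
Then there are $Z,T>0$ and a $C_0|P|$-smooth function $f:\C\times\R^2\to\R$, with $\min f=0$, that satisfies \eqref{PL} with constant $m/C_0$. Along the curve $c(t)=(e^{st},Ze^{-\delta t},Te^{-\delta t})$, $t\in\R$, it satisfies
$$f(c(t))=\tfrac12mZ^2e^{-2\delta t},\qquad \nabla f(c(t))=\big(Pe^{st},\,P_0Ze^{-\delta t},\,P_0Te^{-\delta t}\big).$$
\end{lemma}

\begin{theorem}\label{T:odesharp}
There is a universal constant $C$ such that the following holds. If $\beta(\mu+\nu)\le\alpha$, there are a $\max\{\mu,\nu\}$-smooth function $f:\R^4\to\R$ satisfying \eqref{PL} and \eqref{WC}, a solution of \eqref{HBF}, and $c_0>0$, such that
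$$f(x(t))-f^*\ge c_0\,e^{-C\cR t}\qquad\text{for all }t\ge0.$$
\end{theorem}

\begin{proof}
The pair $x=e^{st}$, $g=\Gamma(s)e^{st}$ solves $\ddot x+\alpha\dot x+\beta\dot g+\gamma g=0$, where
$$\Gamma(s)=-\frac{s(s+\alpha)}{\gamma+\beta s}.$$
We shall use only the following three facts.
\begin{enumerate}
\item[(a)] For $f=\frac\mu2|\cdot|^2$ on $\C$, there is a solution $e^{st}$ with $-\re s\le2\alpha$.
\item[(b)] For $0<\delta\le\alpha/2$, the number $\Gamma(-\delta)$ depends continuously on $\delta$, and $\frac{\alpha\delta}{3\gamma}\le\Gamma(-\delta)\le\frac{3\alpha\delta}\gamma$.
\item[(c)] There is a universal $C_1\ge1$ such that $|\gamma\Gamma(-\delta+i\omega)-\omega^2|\le C_1\alpha\omega$ whenever $0<\delta\le\alpha\le\omega/C_1$ and $\beta\omega^2\le\alpha\gamma$.
\end{enumerate}
For (a), the two characteristic roots add up to $-(\alpha+\beta\mu)\ge-2\alpha$. Fact (b) follows from $\alpha\beta<\gamma$. For (c), each of $\frac{s}{i\omega}$, $\frac{s+\alpha}{i\omega}$ and $\frac{\gamma+\beta s}\gamma$ equals $1+\mathcal O(\alpha/\omega)$, with universal constants.

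{\it The quadratic example.} If $3\gamma\mu/\alpha\le\alpha/2$, then (b) and the intermediate value theorem give $\delta\le3\gamma\mu/\alpha$ with $\Gamma(-\delta)=\mu$. Otherwise, $2\alpha\le12\gamma\mu/\alpha$ and we use (a). In both cases, $\frac\mu2\|\cdot\|^2$ admits a solution $e^{st}$ with
$$-\re s\le\min\{2\alpha,\ 12\gamma\mu/\alpha\}.$$
For any fixed $C_3\ge1$, this proves the theorem unless
\begin{equation}\label{E:regime}
\nu\ge C_3\mu\qquad\text{and}\qquad\gamma\nu\ge C_3\alpha^2.
\end{equation}
Indeed, if the first inequality fails, then $\alpha\le(1+C_3)\frac{\alpha\mu}{\mu+\nu}$. If only the second fails, then $\frac{\gamma\mu}\alpha\le2C_3\frac{\alpha\mu}{\mu+\nu}$.

{\it The helix.} Assume \eqref{E:regime}, and set
$$m=C_0\mu,\qquad\omega^2=\frac{\gamma\nu}{2C_0},\qquad\delta=C_2\frac{\alpha\mu}\nu,\qquad C_2=16C_0^2(4+2C_1).$$
Let $s=-\delta+i\omega$, $P=\Gamma(s)$ and $P_0=\Gamma(-\delta)$. We have $\beta\omega^2\le\alpha\gamma$, $\delta/\alpha\le C_2/C_3$ and $(\alpha/\omega)^2\le2C_0/C_3$. Hence, if the universal constant $C_3$ is large enough, (b) and (c) apply and give
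$$\frac{\nu}{4C_0}=\frac{\omega^2}{2\gamma}\le|P|\le\frac{2\omega^2}\gamma=\frac\nu{C_0},\qquad 0<P_0\le\frac{3\alpha\delta}\gamma\le\frac{3C_2}{C_3}\mu.$$
As $\frac{m\omega}{2\delta}=\frac{C_0\nu}{2C_2}\cdot\frac\omega\alpha$, the first condition in \eqref{E:helixhyp} holds for large $C_3$. For the second, (b), (c) and $|s|\le2\omega$ yield
$$|\re(P\bar s)|+\frac{P_0\omega^2}\delta\le(4+2C_1)\frac{\alpha\omega^2}\gamma=\frac{\delta}{2m}\cdot\frac{\omega^4}{4\gamma^2}\le\frac{\delta|P|^2}{2m}.$$
The function of Lemma \ref{L:helix} satisfies \eqref{PL} with constant $\mu$. It is $\nu$-smooth, so it also satisfies \eqref{WC}. By the choice of $P$ and $P_0$, the curve $c$ solves \eqref{HBF}, coordinate by coordinate. Finally, \eqref{E:regime} implies $\cR=\frac{\alpha\mu}{\mu+\nu}$, whence $\delta\le2C_2\cR$.
\end{proof}

\section{Inertial algorithms}\label{S:alg}
We now turn to \eqref{AGM}, with $\gamma=\theta+\alpha h$. In this section,
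$$\Lambda=\max\{\mu+2\nu,\ \alpha^2/\theta\},\qquad\xi=\sqrt{\theta\Lambda}\ge\alpha,\qquad\sigma=\frac\mu{\mu+\Lambda}\le\frac12,$$
and the parameters are subject to
\begin{equation}\label{E:param}
\theta\in[1,2],\qquad Lh^2\le1,\qquad4\xi h\le1,\qquad4\nu h\le\alpha.
\end{equation}

\subsection{Normalization and some useful estimations}
Replacing $(f,\alpha,h)$ by $(h^2f,\alpha h,1)$ leaves the iterates unchanged. It multiplies $\mu,\nu,L,\Lambda$ by $h^2$, and $\xi$ by $h$. In the Lyapunov analysis, we may therefore assume that $h=1$ and that $f$ is $1$-smooth. With $v_k=x_k-y_k$, the algorithm then reads
\begin{equation}\label{E:rec}
y_{k+1}=y_k+v_k-\nabla f(x_k),\qquad(1+\alpha)v_{k+1}=v_k-\theta\nabla f(x_k).
\end{equation}
Write $x^+=x-\nabla f(x)$ and, as in \cite{PPR,WP}, $\psi(x)=f(x)-\frac12\|\nabla f(x)\|^2$.

\begin{lemma}\label{L:est}
Let $f$ be $1$-smooth and satisfy \eqref{WC}, and let $\nu<\Lambda<1$. For all $x,z\in H$,
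\begin{align}
\psi(z)&\ge\psi(x)+\ip{\nabla f(x)}{z^+-x^+}-\frac\nu2\|z^+-x^+\|^2,\label{E:interp}\\
f(z)&\le\psi(x)+\frac12\|z-x^+\|^2,\label{E:descent}\\
f_{1/\Lambda-1}(z)&\le\psi(x)+\frac\Lambda2\|z-x^+\|^2.\label{E:env}
\end{align}
If $p$ is the proximal point of $z$ for the parameter $1/\Lambda-1$, then $\nabla f(p)=\Lambda(z-p^+)$, and \eqref{E:env} is an equality for $x=p$.
\end{lemma}

\begin{proof}
Put $d=z-x$ and $e=\nabla f(z)-\nabla f(x)$. The function $f+\frac\nu2\|\cdot\|^2$ is convex and $(1+\nu)$-smooth, so the usual inequality for such functions \cite[Theorem 2.1.5]{Nesterov} gives
$$f(z)-f(x)-\ip{\nabla f(x)}d\ge\frac{\|e+\nu d\|^2}{2(1+\nu)}-\frac\nu2\|d\|^2=\frac{\|e\|^2}2-\frac{\nu\|d-e\|^2}{2(1+\nu)}.$$
The left-hand side equals $\psi(z)-\psi(x)-\ip{\nabla f(x)}{d-e}+\frac12\|e\|^2$, and $d-e=z^+-x^+$. This proves \eqref{E:interp}. Inequality \eqref{E:descent} is the descent lemma, and \eqref{E:env} follows by taking the Moreau envelope of both sides. Finally, $z-p=(1/\Lambda-1)\nabla f(p)$ gives $z-p^+=\nabla f(p)/\Lambda$. For $x=p$, both sides of \eqref{E:env} then equal $\psi(p)+\frac{\|\nabla f(p)\|^2}{2\Lambda}$.
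\end{proof}

\subsection{Weak convexity: the convergence rate}
Still with $h=1$, our energy is built from
$$\psi_k=\psi(x_k),\qquad K_k=\frac{\|v_k\|^2}{2\theta},\qquad F_k=f_{1/\Lambda-1}(z_k),\qquad\text{where}\quad z_k=x_k+\frac{v_k}\xi.$$
All three are nonnegative, the first because $\psi_k\ge f(y_{k+1})$. Let $p_k$ be the proximal point of $z_k$. The one-step estimate below is proved in Appendix \ref{A:step}.

\begin{lemma}\label{L:step}
Assume \eqref{E:param} with $h=1$, together with \eqref{WC} and \eqref{PL}, where $\mu=0$ is allowed. Set $B=4\xi/\alpha$. There is $D\in[B-1,B]$ such that, for every $k\ge1$,
$$F_{k+1}+B\psi_k+(D+\xi)K_{k+1}+\frac{\alpha+\xi}2M_k\le F_k+B\psi_{k-1}+DK_k,$$
where $M_k=\max\big\{\sigma\psi_k,\frac{\|\nabla f(p_k)\|^2}{2\Lambda}\big\}$. Moreover, $M_k\ge\sigma F_k$.
\end{lemma}

\begin{theorem}\label{T:agm}
Let $f$ be $L$-smooth and satisfy \eqref{PL} and \eqref{WC}. Let $(x_k)$ and $(y_k)$ be generated by \eqref{AGM} from any $x_0,y_0$, under \eqref{E:param}. For every $k\ge1$,
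$$\max\{f(x_k),f(y_k)\}-f^*\le4\left[f(x_0)-f^*+\frac{\|x_1-y_1\|^2}{2\theta h^2}\right](1+\rho)^{-k+1},$$
where
$$\rho=\frac{\alpha+\xi}{2(\alpha+4\xi)}\cdot\frac{\alpha h\mu}{\mu+\Lambda}\ge\frac{h\cR}{20}.$$
The choice $y_0=x_0-\theta h^2\nabla f(x_0)$ gives $x_1=y_1$.
\end{theorem}

\begin{proof}
Take $h=1$. Since $\rho(1+B)=\sigma(\alpha+\xi)/2$, we have
$\frac{\alpha+\xi}2M_k\ge\rho F_k+\rho B\psi_k$.
Also, $\rho\le\alpha/10$, so that $\rho D\le\rho B\le\xi$. Lemma \ref{L:step} then gives
$$F_{k+1}+(1+\rho)(B\psi_k+DK_{k+1})\le(1-\rho)F_k+B\psi_{k-1}+DK_k.$$
As $1-\rho\le(1+\rho)^{-1}$, the sequence
$$E_k=\frac{F_k}{1+\rho}+B\psi_{k-1}+DK_k$$
satisfies $(1+\rho)E_{k+1}\le E_k$.

By \eqref{E:env}, $F_1\le\psi_0+(1+\xi)^2K_1\le2(\psi_0+K_1)$. Since $B\ge4$, we get $E_1\le\frac{3B}2(f(x_0)+K_1)$. By \eqref{E:descent}, $D\ge\frac{3B}4$ and $\theta\le2$,
$$\max\{f(x_k),f(y_k)\}\le\psi_{k-1}+\theta K_k\le\frac8{3B}E_k.$$
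This proves the estimate. For the bound on $\rho$, use $\frac{\alpha+\xi}{2(\alpha+4\xi)}\ge\frac18$, $\mu+\Lambda\le2\max\{\mu+\nu,\alpha^2/\theta\}$ and $\theta\ge\frac45\gamma$. The last assertion follows from \eqref{E:rec}.
\end{proof}

\begin{corollary}\label{C:tuned}
Let $\theta\in[1,2]$, $\alpha=\sqrt{\theta(\mu+2\nu)}$ and $h=\min\big\{\frac1{\sqrt L},\frac1{4\alpha}\big\}$, and let $y_0=x_0-\theta h^2\nabla f(x_0)$. Then
$$f(y_k)-f^*\le4\big(f(x_0)-f^*\big)(1+\rho)^{-k+1},\qquad\text{with}\quad\rho=\frac{\alpha h\mu}{10(\mu+\nu)}\ge\frac{\mu}{60\sqrt{L(\mu+\nu)}}.$$
If $L\ge32(\mu+2\nu)$, then $h=1/\sqrt L$ and $\rho\ge\frac{\sqrt\theta}{10}\cdot\frac{\mu}{\sqrt{L(\mu+\nu)}}$.
\end{corollary}

\begin{proof}
Here $\xi=\alpha$ and $4\nu h\le\nu/\alpha\le\alpha$, so \eqref{E:param} holds. If $h=1/\sqrt L$, use $\alpha\ge\sqrt{\theta(\mu+\nu)}$. Otherwise, $\rho=\frac{\mu}{40(\mu+\nu)}$, and we use $\mu+\nu\le2L$.
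\end{proof}

\begin{remark}
When $L\ge32(\mu+2\nu)$, passing from $\theta=1$ to $\theta=2$ multiplies the guaranteed $\rho$ by $\sqrt2$, as in the convex results of \cite{WP}. If $\mu\le\nu$, the tuning does not even require $\mu$. Indeed, $\alpha=\sqrt{3\theta\nu}$, with $h$ chosen as above, gives $\rho\ge\frac{\alpha h\mu}{20\nu}$, which has the same order.
\end{remark}

Lemma \ref{L:step} is also informative without \eqref{PL}.

\begin{corollary}\label{C:stat}
Let $f$ be $L$-smooth, bounded below, and satisfy \eqref{WC} with $0<\nu\le L$. Run \eqref{AGM} as in Corollary \ref{C:tuned}, with $\mu=0$, and set $z_k=x_k+\frac{x_k-y_k}{\alpha h}$. There are points $p_k$ such that
$$\|z_k-p_k\|\le\frac{\|\nabla f(p_k)\|}{2\nu}\qquad\text{and}\qquad\sum_{k\ge1}\|\nabla f(p_k)\|^2\le80\sqrt{L\nu}\,\big(f(x_0)-f^*\big).$$
\end{corollary}

\begin{proof}
For $h=1$, we have $\Lambda=2\nu$, $B=4$, $K_1=0$ and $F_1\le\psi_0$. The first claim follows from $z_k-p_k=(1/\Lambda-1)\nabla f(p_k)$. Summing the inequality of Lemma \ref{L:step} gives $\frac\alpha{4\nu}\sum_k\|\nabla f(p_k)\|^2\le5\psi_0$. In the original variables, the sum is thus at most $\frac{20\nu}{\alpha h}f(x_0)$, and $\frac{20\nu}{\alpha h}\le80\sqrt{L\nu}$.
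\end{proof}

Constant momentum therefore visits a point that is nearly $\varepsilon$-stationary, in the sense of \cite{DD}, within $\mathcal O(\sqrt{L\nu}\,(f(x_0)-f^*)\,\varepsilon^{-2})$ iterations. This is the order of the two-loop methods \cite{CDHS18,KMM}. Those methods, however, also control the gradient at the point they output.

\subsection{Weak convexity: sharpness in the friction}

\begin{theorem}\label{T:agmsharp}
There is a universal constant $C$ such that the following holds. Assume \eqref{E:param} and $h(\mu+\nu)\le\alpha$. There are an $L$-smooth function $f:\R^4\to\R$ satisfying \eqref{PL} and \eqref{WC}, initial points $x_0,y_0$, and $c_0>0$, for which \eqref{AGM} gives
$$f(x_k)-f^*\ge c_0\,e^{-Ch\cR k}\qquad\text{for all }k\ge0.$$
\end{theorem}

\begin{proof}
Write $g_k=\nabla f(x_k)$. With $y_k=x_{k-1}-h^2g_{k-1}$, the algorithm is the recursion
$$\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}+\alpha\frac{x_{k+1}-x_k}h+(g_k-g_{k-1})+\gamma g_k=0.$$
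It is solved by $x_k=e^{skh}$ and $g_k=\Gamma(s)e^{skh}$, $k\in\mathbb Z$, where now
$$\Gamma(s)=-\frac{s_+(s_-+\alpha)}{\gamma+hs_-},\qquad s_+=\frac{e^{sh}-1}h,\qquad s_-=\frac{1-e^{-sh}}h.$$
The proof of Theorem \ref{T:odesharp} applies with $\beta=h$ and $t=kh$, once we check (a), (b) and (c). Recall that $\alpha h\le\frac14$ and $1\le\gamma\le\frac94$.

For (a), the two characteristic values of $e^{sh}$ have product
$\frac{1-\mu h^2}{1+\alpha h}\ge\frac{1-\alpha h}{1+\alpha h}\ge e^{-4\alpha h}$.

For (b), let $s=-\delta$. Since $\delta h\le\frac18$, we have $-s_+\in[0.9\,\delta,\delta]$ and $-s_-\in[\delta,1.1\,\delta]$. Hence $s_-+\alpha\in[0.45\,\alpha,\alpha]$ and $\gamma+hs_-\in[0.45\,\gamma,\gamma]$, which gives both bounds.

For (c), the hypothesis $h\omega^2\le\alpha\gamma$ implies $|sh|\le2\omega h\le5\alpha/\omega$. Thus $\frac{s_+}{i\omega}$, $\frac{s_-+\alpha}{i\omega}$ and $\frac{\gamma+hs_-}\gamma$ all equal $1+\mathcal O(\alpha/\omega)$, with universal constants.
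\end{proof}

\begin{remark}
Let $h=1/\sqrt L$ and $\mu\le\nu\le\frac12\sqrt{\mu L}$, with $q$ small. For the classical friction $\alpha=2\sqrt\mu$, Theorems \ref{T:agm} and \ref{T:agmsharp} give a worst-case exponent of order $\frac\mu\nu\sqrt q$. This is smaller than the exponent of Corollary \ref{C:tuned} by a factor of order $\sqrt{\nu/\mu}$. At $\nu=\frac12\sqrt{\mu L}$, the classical tuning has the order $q$ of Gradient Descent, while the larger friction gives $q^{3/4}$.
\end{remark}

\subsection{A lower bound for all first order methods}
A deterministic first order method receives a starting point $x_0$, and chooses each query point, as well as its output, as a function of the values and gradients observed so far.

Our hard function adds a separable nonconvex potential to the quadratic chain of \cite{Nesterov}, as in \cite{CDHS21}, and scales the coordinates geometrically, in the spirit of \cite{YFL}. The main task is to prove \eqref{PL} on the whole space, with a constant proportional to the {\it square root} of the negative curvature. Let
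$$V(e)=\int_0^e\min\{t,|1-t|\}\,dt,\qquad e\in\R.$$
Then $V'$ is $1$-Lipschitz, $0\le V(e)\le e^2/2$, $V$ increases on $[0,1]$, $V(1)=\frac14$ and $V'(1)=0$. Given $0<\delta\le\frac12$ and $0\le b\le1$, put $r=1-\delta$. For $\zeta=(\zeta_i)_{i\ge1}\in\ell^2$, with the convention $\zeta_0=0$, define
\begin{equation}\label{E:hard}
\varphi(\zeta)=\frac12\sum_{i\ge1}(\zeta_i-r\zeta_{i-1})^2+b^2\sum_{i\ge1}r^{2i}\,V(r^{-i}\zeta_i).
\end{equation}
The next lemma is proved in Appendix \ref{A:hard}.

\begin{lemma}\label{L:hard}
The function $\varphi$ is $5$-smooth, has minimum $0$, and satisfies \eqref{WC} with constant $b^2$. It satisfies \eqref{PL} with constant $\delta^2$ if $b=0$, and with constant $b\delta/22000$ if $b\ge\delta$.
\end{lemma}

\begin{theorem}\label{T:lower}
Let $H$ be infinite-dimensional, let $\mu>0$ and $0\le\nu\le L$, and suppose that
$$\delta:=2\cdot10^5\,\frac{\mu}{\sqrt{L(\mu+\nu)}}\le\frac12.$$
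For every deterministic first order method, every $x_0\in H$ and every $N\ge0$, there is an $L$-smooth function $f$, satisfying \eqref{PL} and \eqref{WC}, such that the output $\hat x$ obtained after $N$ queries satisfies
$$f(\hat x)-f^*\ge\frac{(1-\delta)^{2N}}{128}\big(f(x_0)-f^*\big)>0.$$
\end{theorem}

\begin{proof}
{\it Choice of $b$.} If $\delta\le\sqrt{\nu/L}$, take $b=\sqrt{\nu/L}$. In this case $\mu\le\nu$, so that
$$\frac L5\cdot\frac{b\delta}{22000}=\frac{20}{11}\,\mu\sqrt{\frac\nu{\mu+\nu}}\ge\mu.$$
Otherwise, take $b=0$. Then $L\delta^2\ge5\mu$: this follows from $L\delta^2>\nu$ if $\nu\ge5\mu$, and from the definition of $\delta$ if $\nu<5\mu$. In both cases, Lemma \ref{L:hard} shows that $\frac L5\varphi$ is $L$-smooth and satisfies \eqref{PL} and \eqref{WC}.

{\it The chain property.} Let $n=\lceil1/\delta\rceil$ and $\bar\zeta_i=r^i\min\{i/n,1\}$. Since $1-r^2\le2\delta$,
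$$0<\varphi(\bar\zeta)\le\frac1{2n}+\frac{b^2}{4(1-r^2)}\le\frac{\delta^2+b^2/4}{1-r^2}.$$
Suppose that $\zeta_i=r^i$ for all $i\ge j$. As $V'(1)=0$, we have $\partial_i\varphi(\zeta)=0$ for all $i>j$. Moreover, the first term of \eqref{E:hard} is at least $\frac{\delta^2}2\|\zeta\|^2$, so
\begin{equation}\label{E:tail}
\varphi(\zeta)\ge\Big(\frac{\delta^2}2+\frac{b^2}4\Big)\frac{r^{2j}}{1-r^2}\ge\frac{r^{2j}}2\varphi(\bar\zeta).
\end{equation}

{\it The resisting oracle.} We follow the classical argument of \cite{NY}. For an orthonormal sequence $(u_i)_{i\ge1}$ in $H$, set
$$f(x)=\frac L5\varphi(\zeta(x)),\qquad\text{where}\quad\zeta_i(x)=\bar\zeta_i+\ip{u_i}{x-x_0}.$$
This function has the same three constants as $\frac L5\varphi$, and $f^*=0$. Let $\hat x_0,\dots,\hat x_{N-1}$ be the queries, and let $\hat x_N=\hat x$. Choose orthonormal $u_1,\dots,u_{n-1}$ arbitrarily. Once $\hat x_j$ is known, choose $u_{n+j}$ orthogonal to the previous vectors $u_i$ and to $\hat x_0-x_0,\dots,\hat x_j-x_0$. After step $N$, choose the remaining $u_i$ orthogonal to all these vectors.

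Then $\zeta_i(\hat x_j)=r^i$ for all $i\ge n+j$. By the chain property, $f(\hat x_j)$ and $\nabla f(\hat x_j)$ depend only on $u_1,\dots,u_{n+j}$, so the construction is consistent. Now \eqref{E:tail} gives $f(\hat x)\ge\frac12r^{2n+2N}f(x_0)$. Finally, $r\ge4^{-\delta}$ and $\delta n\le\frac32$, whence $r^{2n}\ge\frac1{64}$.
\end{proof}

\begin{remark}
By Corollary \ref{C:tuned} and Theorem \ref{T:lower}, the number of queries needed to reduce the initial gap by a factor $\varepsilon\le2^{-8}$ is
$$\Theta\left(\frac{\sqrt{L(\mu+\nu)}}\mu\,\log\frac1\varepsilon\right),$$
as soon as $\sqrt{L(\mu+\nu)}/\mu$ exceeds a universal constant. The case $\nu=L$ recovers the order found in \cite{YFL}. An exponent of order $\sqrt q$ requires $\nu=\mathcal O(\mu)$. By contrast, under the stronger geometric hypotheses of \cite{HADR,GW}, it is compatible with $\nu$ of order $\sqrt{\mu L}$.
\end{remark}

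\section{Conclusions}
Under the P{\L} inequality, the benefit of inertia fades gradually as convexity is lost, and the family \eqref{AGM} remains optimal in order throughout the transition. The essential change is to raise the friction from $\sqrt\mu$ to $\sqrt{\mu+\nu}$, and the coefficient $\gamma$ keeps its role in the guarantees. Our results are sharp only up to universal factors. We do not determine the exact constants, the behavior for $\alpha<4\nu h$, or the complexity of randomized methods.

\begin{thebibliography}{99}
\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl. 81 (2002).
\bibitem{AGV} V. Apidopoulos, N. Ginatta, S. Villa. Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak-{\L}ojasiewicz condition. J. Global Optim. 84 (2022).
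\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere, A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930.
\bibitem{CDHS18} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim. 28 (2018).
\bibitem{CDHS21} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. Math. Program. 185 (2021).
\bibitem{DD} D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29 (2019).
\bibitem{GDPL} Exact worst-case rates for (proximal) gradient descent under a Polyak-{\L}ojasiewicz inequality. arXiv:2612.26582.
\bibitem{FY} Z. Feng, H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak-{\L}ojasiewicz inequality. arXiv:2603.21516.
\bibitem{GW} K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. ICLR (2025).
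\bibitem{Hermant} J. Hermant. Acceleration for Polyak-{\L}ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.
\bibitem{HADR} J. Hermant, J.-F. Aujol, C. Dossal, A. Rondepierre. Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. Preprint (2024).
\bibitem{KW} S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak-{\L}ojasiewicz inequality. Preprint (2024).
\bibitem{KMM} W. Kong, J. G. Melo, R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. SIAM J. Optim. 29 (2019).
\bibitem{LDZ} F.-Y. Liao, L. Ding, Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. L4DC (2024).
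\bibitem{MJ} V. V. Mai, M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. ICML (2020).
\bibitem{NY} A. S. Nemirovsky, D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley (1983).
\bibitem{Nesterov} Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer (2004).
\bibitem{PPR} C. Park, J. Park, E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. Appl. Math. Optim. 88 (2023).
\bibitem{Polyak} B. T. Polyak. Gradient methods for minimizing functionals. Zh. Vychisl. Mat. Mat. Fiz. 3 (1963).
\bibitem{WP} Z. Wang, J. Peypouquet. A unified analysis on the speedup of accelerated gradient methods: An inertial dynamics approach. arXiv:2502.16953.
\bibitem{YFL} P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-{\L}ojasiewicz functions. COLT (2023).
\end{thebibliography}

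\appendix

\section{Proof of Lemma \ref{L:helix}}\label{A:helix}
In this proof, $C$ denotes universal constants. We write points as $(X,\tau)$, with $X\in\C\times\R=\R^3$ and $\tau\in\R$, and set $e=(0,1)\in\C\times\R$.

{\it The parameters.} Define $Z,T>0$ by
\begin{equation}\label{E:ZT}
Z^2=\frac{|P|^2}{m^2-P_0^2},\qquad\delta P_0T^2=\delta(m-P_0)Z^2+\re(P\bar s).
\end{equation}
Since $(m-P_0)Z^2\ge\frac{|P|^2}{2m}$, hypothesis \eqref{E:helixhyp} shows that $T$ is well defined, and that
\begin{equation}\label{E:order}
1\le Z\le\frac{2|P|}m\le\frac\omega\delta\le T.
\end{equation}
By \eqref{E:ZT}, the vector $n=\frac1{mZ}(P,P_0Z)\in\R^3$ has norm $1$.

{\it Turning a gradient without creating critical points.} Take a skew-symmetric matrix $A$ with $\|A\|\le\pi$ and $\exp(A)n=e$. Fix a smooth function $\chi$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The map $\Phi(U)=\exp(\chi(\|U\|)A)U$ preserves norms, so its inverse is obtained by replacing $A$ by $-A$. Both maps have first and second derivatives bounded by $C$. Hence
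$$\vartheta(U)=\ip e{\Phi(U)-U}$$
is smooth, vanishes for $\|U\|\ge1$, and has $C^2$ norm at most $C$. Furthermore,
$$\vartheta(0)=0,\qquad e+\nabla\vartheta(0)=n,\qquad\|e+\nabla\vartheta(U)\|=\|D\Phi(U)^\top e\|\ge1/C.$$

{\it The function.} Let $Q_\phi$ be the rotation of angle $\phi$ around $e$, and let $J$ be its generator, so that $\|J\|=1$ and $Je=0$. For $\tau>0$, put
$$r=\frac\tau T,\qquad\phi=-\frac\omega\delta\ln r,\qquad U=\frac{Q_{-\phi}X}r-X_0,\qquad\text{where}\quad X_0=(1,Z).$$
Define $\ell(X,\tau)=\ip eX+r\vartheta(U)$ for $\tau>0$, and $\ell(X,\tau)=\ip eX$ for $\tau\le0$. We take $f=\frac m2\ell^2$.

The function $\ell$ differs from $\ip eX$ only in the tube $\{\tau>0,\ \|U\|\le1\}$, whose closure meets $\{\tau=0\}$ only at the origin. Hence $\ell$ is smooth away from the origin. In the tube, we have
$$r\,\partial_\tau U=\Psi(U):=\frac\omega{\delta T}J(U+X_0)-\frac{U+X_0}T.$$
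By \eqref{E:order} and $\|JX_0\|=1$, the affine map $\Psi$ has coefficients bounded by $C$. Moreover,
$$\nabla_X\ell=Q_\phi\big(e+\nabla\vartheta(U)\big),\qquad\partial_\tau\ell=\frac{\vartheta(U)}T+\ip{\nabla\vartheta(U)}{\Psi(U)}.$$
Thus $1/C\le\|\nabla\ell\|\le C$ away from the origin.

In the tube, the first derivatives of $U$ and $\phi$ are bounded by $C/r$, so $\|\nabla^2\ell\|\le C/r$. There we also have $|\ell|=r|Z+\ip e{\Phi(U)}|\le r(Z+1)$. Consequently, away from the origin,
$$\|\nabla^2f\|=m\|\nabla\ell\otimes\nabla\ell+\ell\,\nabla^2\ell\|\le CmZ\le C|P|,\qquad\|\nabla f\|^2=2m\|\nabla\ell\|^2f\ge\frac{2m}Cf.$$
Since $|\ell(X,\tau)|\le C\|(X,\tau)\|$, the gradient of $f$ exists, vanishes and is continuous at the origin. This proves the smoothness and \eqref{PL}, for a universal $C_0$.

{\it The curve.} At $c(t)$, we have $r=e^{-\delta t}$, $\phi=\omega t$ and $U=0$. Therefore $f=\frac m2Z^2r^2$ and
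$$\nabla_Xf=mZr\,Q_\phi n=(Pe^{st},P_0Zr).$$
Differentiating $f(c(t))$ with respect to $t$ gives
$$-\delta mZ^2r^2=r^2\re(P\bar s)-\delta P_0Z^2r^2-\delta Tr\,\partial_\tau f.$$
By \eqref{E:ZT}, this means that $\partial_\tau f=P_0Tr$. \qed

\section{Proof of Lemma \ref{L:step}}\label{A:step}
By \eqref{E:param}, we have $4\nu\le\alpha\le\xi\le\frac14$. In particular, $\nu<\Lambda=\xi^2/\theta<1$, and Lemma \ref{L:est} applies. Fix $k\ge1$, and write
$$g=\nabla f(x_k),\qquad\tilde v=v_k-\theta g=(1+\alpha)v_{k+1},\qquad\tilde K=\frac{\|\tilde v\|^2}{2\theta}=(1+\alpha)^2K_{k+1}.$$

{\it The values.} Let $d=y_{k+1}-y_k=v_k-g$. Since $\theta\le2$,
$$\ip gd=K_k-\tilde K-\Big(1-\frac\theta2\Big)\|g\|^2\le K_k-\tilde K.$$
Since $\theta\ge1$, the vector $d=(1-\frac1\theta)v_k+\frac1\theta\tilde v$ is a convex combination of $v_k$ and $\tilde v$. Hence $\frac12\|d\|^2\le(\theta-1)K_k+\tilde K\le K_k+\tilde K$. Applying \eqref{E:interp} with $x=x_k$ and $z=x_{k-1}$, we obtain
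\begin{equation}\label{E:psi}
\psi_k-\psi_{k-1}\le\ip gd+\frac\nu2\|d\|^2\le(1+\nu)K_k-(1-\nu)\tilde K.
\end{equation}

{\it The envelope.} Put
$$u=y_{k+1}-p_k^+,\qquad w=z_k-y_{k+1}=\frac{v_k}\xi+g,\qquad w'=z_{k+1}-y_{k+1}=\frac{1+\xi}\xi\,v_{k+1}.$$
By Lemma \ref{L:est}, $G:=\nabla f(p_k)=\Lambda(u+w)$ and $F_k=\psi(p_k)+\frac{\|G\|^2}{2\Lambda}$. Inequality \eqref{E:interp}, used in both directions between $x_k$ and $p_k$, gives the first two hypotheses of Lemma \ref{L:anchor} with $a=\psi_k$ and $b=\psi(p_k)$. The third follows from $\psi(p_k)\le f(p_k)$ and \eqref{PL}. Hence $M_k\ge\sigma F_k$ and
\begin{equation}\label{E:gu}
\ip gu\ge M_k-\frac\Lambda2\|w\|^2.
\end{equation}
Set $\tau=\frac{1+\xi}{1+\alpha}$ and $\kappa=\tau\xi\big(1+\frac\xi\theta\big)$. Then
$$0\le\tau-1\le\xi-\alpha,\qquad\xi\le\kappa\le\tfrac{25}{16}\xi<1.$$
Also, $w'=\tau\tilde v/\xi=\tau w-\frac\kappa\Lambda g$. Using \eqref{E:env} with $x=p_k$ and $z=z_{k+1}$, we find
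\begin{align*}
F_{k+1}-F_k&\le\frac\Lambda2\|u+w'\|^2-\frac\Lambda2\|u+w\|^2\\
&=(\tau-1)\Lambda\ip uw-\kappa\ip gu+\frac\Lambda2\|w'\|^2-\frac\Lambda2\|w\|^2.
\end{align*}
Now $\Lambda\ip uw\le\frac\Lambda4\|u+w\|^2\le\frac12M_k$ and $\frac\Lambda2\|w'\|^2=(1+\xi)^2K_{k+1}$. Together with \eqref{E:gu} and $\kappa-\frac{\tau-1}2\ge\frac{\alpha+\xi}2$, this gives
$$F_{k+1}-F_k\le-\frac{\alpha+\xi}2M_k+(1+\xi)^2K_{k+1}-(1-\kappa)\frac\Lambda2\|w\|^2.$$
Since $(\theta+\xi)v_k=\theta(v_k+\xi g)+\xi\tilde v$, convexity of the squared norm yields
$$\frac\Lambda2\|w\|^2=\frac{\|v_k+\xi g\|^2}{2\theta}\ge K_k+\frac\xi\theta(K_k-\tilde K).$$
With $\eta=(1-\kappa)\xi/\theta\in[0,\xi]$, we arrive at
\begin{equation}\label{E:F}
F_{k+1}-F_k\le-\frac{\alpha+\xi}2M_k+(1+\xi)^2K_{k+1}-(1-\kappa+\eta)K_k+\eta\tilde K.
\end{equation}

{\it The combination.} Adding $B$ times \eqref{E:psi} to \eqref{E:F} gives
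$$F_{k+1}+B\psi_k+D'K_{k+1}+\frac{\alpha+\xi}2M_k\le F_k+B\psi_{k-1}+DK_k,$$
where
$$D=B(1+\nu)-1+\kappa-\eta,\qquad D'=(1+\alpha)^2\big(B(1-\nu)-\eta\big)-(1+\xi)^2.$$
From $\eta\le\kappa$ and $B\nu+\kappa\le\xi+\kappa\le1$, we get $B-1\le D\le B$. Next, $4\nu\le\alpha\le\frac14$ implies
$$(1+\alpha)^2(1-\nu)-(1+\nu)=2(\alpha-\nu)+\alpha\big(\alpha-\nu(2+\alpha)\big)\ge\tfrac32\alpha.$$
Therefore,
$$D'-D\ge\tfrac32\alpha B-\eta(2\alpha+\alpha^2)-(2\xi+\xi^2)-\kappa\ge\Big(6-\frac9{16}-\frac94-\frac{25}{16}\Big)\xi\ge\xi,$$
which completes the proof. \qed

\section{Proof of Lemma \ref{L:hard}}\label{A:hard}
The first term of \eqref{E:hard} is a quadratic form whose Hessian lies between $(1-r)^2=\delta^2$ and $(1+r)^2\le4$. The second term is nonnegative and $b^2$-smooth, and $\varphi(0)=0$. This proves everything except \eqref{PL} for $b\ge\delta$, to which we now turn.

Fix $\zeta\in\ell^2$, and write
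$$e_i=r^{-i}\zeta_i,\qquad d_i=\zeta_i-r\zeta_{i-1}=r^i(e_i-e_{i-1}),\qquad g=\nabla\varphi(\zeta).$$
Let $j\ge1$ be the first index with $e_j>\frac12$. If there is none, set $j=\infty$ and $r^{2j}=0$. We have $eV'(e)=e^2$ for $e\le\frac12$. For $e>\frac12$, we have $eV'(e)=e|1-e|\ge0$ and $e^2-2eV'(e)\le2e-e^2\le1$. Hence
\begin{equation}\label{E:V}
2V(e_i)\le e_i^2\le2e_iV'(e_i)+\mathbf 1_{\{i\ge j\}}.
\end{equation}

{\it A weighted inequality.} Let $\epsilon\ge0$, and take weights $w_i\in(0,1]$, $i\ge0$, with $w_i\le w_{i-1}\le(1+\epsilon)w_i$. Define
$$Q=\sum_{i\ge1}w_i\big(d_i^2+b^2r^{2i}e_iV'(e_i)\big),\qquad X=\sum_{i\ge1}w_i\zeta_i^2,\qquad T=\sum_{i\ge j}w_ir^{2i}.$$
Testing the gradient against $(w_i\zeta_i)_i$ gives
$$\sum_{i\ge1}g_iw_i\zeta_i=\sum_{i\ge1}d_i\big(w_{i-1}d_i-(w_{i-1}-w_i)\zeta_i\big)+b^2\sum_{i\ge1}w_ir^{2i}e_iV'(e_i).$$
By the Cauchy-Schwarz inequality and \eqref{E:V},
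\begin{equation}\label{E:weighted}
Q\le\|g\|\sqrt X+\epsilon\sqrt{QX},\qquad b^2X\le2Q+b^2T.
\end{equation}

{\it Constant weights control the value.} Take $w_i\equiv1$ and $\epsilon=0$. Then \eqref{E:weighted} gives
$$Q\le\frac{\|g\|^2}{b^2}+\frac{b^2X}4\le\frac{\|g\|^2}{b^2}+\frac Q2+\frac{b^2T}4.$$
By \eqref{E:V}, $\varphi(\zeta)\le Q+\frac12b^2T$. Since $T\le r^{2j}/\delta$, we obtain
\begin{equation}\label{E:value}
\varphi(\zeta)\le\frac{2\|g\|^2}{b^2}+\frac{b^2r^{2j}}\delta.
\end{equation}

{\it Decaying weights control $r^{2j}$.} Suppose that $j<\infty$. Take $\epsilon=b/40$ and $w_i=(1+\epsilon)^{-\max\{i-j,0\}}$. As $e_0=0$ and $b\le1$,
\begin{align*}
\frac14<e_j^2&=\sum_{i=1}^j\Big[(e_i-e_{i-1})^2+2(e_i-e_{i-1})e_{i-1}\Big]\\
&\le\frac2b\sum_{i=1}^j\Big[(e_i-e_{i-1})^2+b^2e_{i-1}^2\Big]\le\frac2b\,r^{-2j}Q.
\end{align*}
The last step uses $w_i=1$ for $i\le j$, and $e_iV'(e_i)=e_i^2$ for $i<j$. Thus $r^{2j}\le8Q/b$. It follows that
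$$T\le\Big(1+\frac1\epsilon\Big)r^{2j}\le\frac{41}b\,r^{2j}\le\frac{328\,Q}{b^2},$$
so $b^2X\le330\,Q$ by \eqref{E:weighted}. Hence $\epsilon\sqrt{QX}\le\frac{\sqrt{330}}{40}Q\le\frac Q2$, and the first inequality in \eqref{E:weighted} gives $Q\le1320\|g\|^2/b^2$. Consequently,
$$r^{2j}\le\frac{10560}{b^3}\|g\|^2,$$
which also holds trivially if $j=\infty$. Inserting this in \eqref{E:value} and using $b\ge\delta$, we conclude that
$$\varphi(\zeta)\le\frac{10562}{b\delta}\|g\|^2.$$
This implies \eqref{PL} with constant $b\delta/22000$. \qed

\end{document}
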